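# Accountable Exploration With Smooth Q-Functions: A Second-Order Barrier in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning in which rewards are bounded, transitions are arbitrary, and the optimal Q-function lies in a Hölder ball of order $\nu$ over a $d$-dimensional state space. Modeling only the Q-function has been proposed as a way around the curse of horizon, and we measure how much of the curse remains. Take $d\ge3$, a large horizon $H$, $\lceil\sqrt H\rceil$ actions, and a sufficiently small inverse-polynomial accuracy $\epsilon$. Up to logarithms, the minimax number of episodes is $\epsilon^{-2-d/\nu}$ times a power of $H$ whose exponent lies within an absolute constant of $d/\min(\nu,2)$. Thus derivatives beyond the second do not reduce the leading term of the horizon exponent. The lower bound holds even with known transitions, and is obtained by embedding an interactive proof in the decision process. The upper bound is attained by confidence bounds that combine a kernel Bellman statistic with a max-plus correction. For average reward, with $\nu\ge2$ and $\lceil\epsilon^{-1/2}\rceil$ actions, the barrier enters the rate itself: the exponent of $1/\epsilon$ is $d/2\pm O(\nu\log d)$, compared with $2+d/\nu$ for bandits.

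## 1 Introduction

Confidence bounds based on importance sampling deteriorate exponentially with the horizon. To avoid this, Feng et al. (2020) assume only that the Q-function lies in a ball of a reproducing kernel Hilbert space (RKHS), and test the Bellman equation with a kernel statistic. Their bounds need no model of the dynamics or of the behavior policy. They propose extending the approach to policy optimization and exploration.

This work asks what a long horizon costs under such an assumption. Existing theory leaves the question open for three reasons.

- *Low smoothness only.* Q-learning with discretization handles a Lipschitz optimal Q-function at a cost of $H^{d+O(1)}$. It relies on local averaging and does not use further derivatives.
- *Stronger assumptions.* Methods that use $\nu$ derivatives assume smooth transitions or a smoothing Bellman operator. Their cost can be $H^{O(1+d/\nu)}$, a polynomial of fixed degree once $\nu\ge d$.
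- *Lower bounds that stop growing.* The bounds for linear Q-functions are exponential in the smaller of the dimension and the horizon. They say nothing about growth in $H$ at fixed dimension.

A natural guess is $H^{d/\nu+O(1)}$, since approximating each of $H$ smooth functions to accuracy $\epsilon/H$ takes $(H/\epsilon)^{d/\nu}$ parameters. We show that this guess fails for every $\nu>2$ in high dimension.

**Our Result** For $d\ge3$, large $H$, $\lceil\sqrt H\rceil$ actions and $\epsilon\le cH^{-(d+2)\nu/d}$, the minimax number of episodes $K^*(\epsilon)$ satisfies, up to logarithms,
$$
H^{\frac d{\min(\nu,2)}-1}\;\lesssim\;\epsilon^{2+d/\nu}K^*(\epsilon)\;\lesssim\;H^{\frac d{\min(\nu,2)}+\frac72}.
$$
A second lower bound loses $O(\log d)$ in the exponent but only needs $\epsilon\le H^{-O(\nu\log d/d)}$.

The number two comes from the shape of a peak. However smooth a function is, it is quadratic near a nondegenerate maximum, so relative precision $1/H$ distinguishes $H^{d/2}$ locations of that maximum. The difficulty in the lower bound is to build dynamics under which the rest of the peak reveals almost nothing about its location. The difficulty in the upper bound is to pay for no finer resolution.

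**Extensions** We give corresponding bounds for Matérn RKHS balls of smoothness $\nu\ge d$ (Appendix D). We also treat average reward (Appendix C), where the barrier changes the exponent of $\epsilon$.

## 2 Related Work

The kernel Bellman loss is due to Feng et al. (2019). Feng et al. (2020, 2021) use it for off-policy confidence bounds. From them we take the martingale structure of the true Bellman residual and the idea of correcting an existing estimator post hoc.

Song & Sun (2019) and Sinclair et al. (2019) treat Lipschitz optimal Q-functions. Yang et al. (2020), Maran et al. (2024) and Hu & Simchi-Levi (2026) exploit higher smoothness under assumptions on the transitions or the Bellman operator. Vakili (2024) asks for the optimal dependence on the number of episodes and the horizon when transitions lie in an RKHS. Our model restricts neither the transitions nor the Bellman operator.

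The closest lower bounds are those of Weisz et al. (2021) and Wang et al. (2021) for linear optimal Q-functions. We borrow their device of letting values decay geometrically, so that the final rewards are uninformative. We also use the interactive-proof technique of merging two claims about a multilinear polynomial along a line (Goldwasser et al., 2008).

The upper bound combines several known tools:

- the $(1+1/H)$ error recursion of Jin et al. (2018), with batched updates as in Strehl et al. (2006);
- uncertainty-weighted regression (He et al., 2022);
- approximation by maxima of paraboloids (Fleming & McEneaney, 2000; Akian et al., 2008), whose exponent $d/2$ is known in deterministic control (Gaubert et al., 2011);
- the Yomdin–Gromov lemma (Gromov, 1987).

Our lower bound shows that $d/2$ is a statistical limit for every algorithm, whatever approximation scheme it uses.

## 3 Exploration and Kernel Bellman Statistics

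We first state the setting and the main theorem, and then the concentration bound used by the algorithm.

### 3.1 Preliminary

Consider a Markov decision process (MDP) with states $s\in[0,1]^d$, $A$ actions, horizon $H$, initial distribution $\mu_0$, and random rewards in $[-1,1]$. Rewards and transitions may depend on the step $h$. Write $x=(s,a)$. The optimal values satisfy
$$
Q_h^*(x)=\mathbb E\big[r+V^*_{h+1}(s')\mid x\big],\qquad V_h^*(s)=\max_aQ_h^*(s,a),\qquad V^*_{H+1}=0 .
$$

Let $\nu_0=\lceil\nu\rceil-1$. Define $\|f\|_\nu$ as the least number bounding all partial derivatives of $f$ of orders $0,\dots,\nu_0$, together with the $(\nu-\nu_0)$-Hölder constants of those of order $\nu_0$. Our only structural assumption is
$$
\|Q_h^*(\cdot,a)\|_\nu\le1\qquad\text{for all }h,a. \tag{1}
$$

Let $K^*(\epsilon)$ be the least $K\ge1$ for which some algorithm, after $K$ episodes, outputs a Markov policy $\hat\pi$ with $\mathbb E[V_1^*(s_1)-V_1^{\hat\pi}(s_1)]\le\epsilon$ in every such MDP. The expectation covers the data, the algorithm's randomness and $s_1\sim\mu_0$.

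Throughout, $c$ and $C$ denote positive constants depending only on $(d,\nu)$, and
$$
\bar\nu=\min(\nu,2),\qquad m=\lceil\log_2(d+1)\rceil .
$$

**Theorem 3.1.** *Let $d\ge3$ and $\nu>0$.*

*(a) For all $H$, $A$ and $\epsilon\le1/2$,*
$$K^*(\epsilon)\le C\,A\,H^{d/\bar\nu+3}\,\epsilon^{-2-d/\nu}\log^{d/\bar\nu+5}(AH/\epsilon).$$

*(b) If $H\ge C$, $A\ge\sqrt H$ and $\epsilon\le cH^{-(d+2)\nu/d}$, then*
$$K^*(\epsilon)\ge c\,(H/\log H)^{d/2-1}\,\epsilon^{-2-d/\nu}.$$

*(c) If $H\ge C$, $A\ge\sqrt H$ and $\epsilon\le cH^{-(2m+1)\nu/d}$, then*
$$K^*(\epsilon)\ge c\,(H/\log H)^{d/2-2m}\,\epsilon^{-2-d/\nu}.$$

*(d) If $A\ge2$ and $\epsilon\le c$, then $K^*(\epsilon)\ge c\,(H/\epsilon)^{2+d/\nu}$.*

*The lower bounds hold even when the transitions are known.*

Parts (a), (b) and (d) give the display in the introduction. Part (d) is a routine bandit bound that covers $\nu\le2$.

Part (c) shows what a smoothing Bellman operator is worth. When the operator maps bounded functions boundedly to $\nu$-smooth ones, the regret bound of Maran et al. (2024) gives $\tilde O((H/\epsilon)^{2+2d/\nu})$ episodes. At $\nu=d$, $A=\lceil\sqrt H\rceil$ and $\epsilon=cH^{-2m-1}$, this is $H^{O(\log d)}$. Under (1) alone, part (c) requires at least $cH^{d/2}$ episodes.

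### 3.2 Concentration Bounds of Kernel Bellman Statistics

The empirical Bellman residual of $Q^*$ at step $h$ of episode $k$ is
$$
\xi_h^k=r_h^k+V^*_{h+1}(s^k_{h+1})-Q_h^*(x_h^k).
$$
It has mean zero given the history through $x_h^k$, and $|\xi_h^k|\le3$.

A *group* is a sequence of step-$h$ samples, each carrying a weight in $[-1,1]$. Membership and weight must be determined before the sample's reward and next state are drawn.

**Proposition 3.1.** *Let $S_n$ be the weighted sum of the first $n$ residuals of a group. Let $t>0$ be determined when its first member is selected. For any $\iota>0$, with probability at least $1-2e^{-\iota}$,*
$$
|S_n|\le tn+5\iota/t\qquad\text{for all }n. \tag{2}
$$

*Proof.* By Hoeffding's lemma, $\exp(\pm\lambda S_n-9\lambda^2n/2)$ is a supermartingale. Apply Ville's inequality with $\lambda=2t/9$. ∎

For unit vectors $e_i$, the quantity $|\sum_ie_i\xi_i|^2=\sum_{i,j}\xi_i\langle e_i,e_j\rangle\xi_j$ is an unnormalized kernel Bellman V-statistic. We bound it by applying (2) to each coordinate.

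## 4 Accountable Exploration

This section proves Theorem 3.1(a). Section 4.1 reduces it to one property of the confidence bounds, and Sections 4.2 and 4.3 construct them.

### 4.1 Confidence Bounds for Exploration

Fix the number of episodes $K$, a resolution $\zeta\in(0,1]$ and a failure probability $\delta$. Let $D$ be the number of monomials of degree at most $\nu_0$ in $d$ variables, and put
$$
\iota=\log\frac{2(D+2)HK}{\delta},\qquad
\Gamma=K\zeta+C A\,H^{d/\bar\nu+3}\,\iota^{d/\bar\nu+5}\,\zeta^{-1-d/\nu}.
$$

> **Algorithm 1: Exploration With Confidence Bounds**
>
> Maintain functions $L_h,U_h$, with $L_{H+1}=U_{H+1}=0$. In each episode:
>
> 1. Play $a_h\in\arg\max_aU_h(s_h,a)$ for $h=1,\dots,H$.
> 2. Form the labels $y_h^+=r_h+\max_aU_{h+1}(s_{h+1},a)$ and $y_h^-=r_h+\max_aL_{h+1}(s_{h+1},a)$.
> 3. Update each pair $(L_h,U_h)$ with $(x_h,y_h^-,y_h^+)$, as in Sections 4.2 and 4.3.

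A superscript $k$ marks quantities used in episode $k$.

**Proposition 4.1.** *Assume (1), and allow arbitrary adaptively chosen initial states. With probability at least $1-\delta$, we have $L_h^k\le Q_h^*\le U_h^k$ everywhere for all $h,k$. On the same event, for each $h$,*
$$
\max\Big\{\sum_k\big(U_h^k(x_h^k)-y_h^{k,+}\big),\ \sum_k\big(y_h^{k,-}-L_h^k(x_h^k)\big)\Big\}\le\frac1{2H}\sum_k\big(y_h^{k,+}-y_h^{k,-}\big)+\frac\Gamma H. \tag{3}
$$

The proof is in Appendix A. The essential feature is the coefficient $1/(2H)$. A constant coefficient would compound exponentially over the horizon.

*Proof of Theorem 3.1(a).* Work on this event, and let $W_h=\sum_k(U_h^k-L_h^k)(x_h^k)$. Greedy play gives $\sum_k(y_h^{k,+}-y_h^{k,-})\le W_{h+1}$. By (3),
$$
W_h\le(1+1/H)W_{h+1}+2\Gamma/H. \tag{4}
$$
Since $W_{H+1}=0$, we get $W_h\le4\Gamma$. Optimism and telescoping then give
$$
\sum_k\Big(V_1^*(s_1^k)-\sum_hr_h^k\Big)\le\sum_{h,k}\big(U_h^k(x_h^k)-y_h^{k,+}\big)\le3\Gamma. \tag{5}
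$$
Take $\delta=1/(K(H+1))$ and output the policy of a uniformly random episode. Its expected suboptimality is at most $(3\Gamma+1)/K$. With $\zeta=\epsilon/6$, this is at most $\epsilon$ for the stated $K$. ∎

### 4.2 A Pilot Estimator

Partition the state space into $\lceil\zeta^{-1/\nu}\rceil^d$ equal cubes, called *cells*. We run a separate estimator for each step, action and cell. Fix one, and use rescaled coordinates $z\in[0,1]^d$ on its cell.

Let $\phi(z)$ be the vector of the $D$ monomials divided by $\sqrt D$, so that $D^{-1/2}\le|\phi|\le1$. By Taylor's theorem, the restriction $f$ of $Q_h^*(\cdot,a)$ satisfies
$$
f=\theta^\top\phi+e,\qquad|\theta|\le C,\qquad\|e\|_{\bar\nu}\le C\zeta. \tag{6}
$$

The estimator's samples are divided into *epochs*. At the start of an epoch, use all its earlier samples to compute
$$
\Lambda=I+\sum_i\frac{\phi(z_i)\phi(z_i)^\top}{\ell_i},\qquad
\hat\theta=\Lambda^{-1}\sum_i\frac{\phi(z_i)\,y_i^+}{\ell_i},\qquad
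\rho=C\Big(\sum_i(\Delta_i+\zeta)+\frac{\iota^2}\zeta\Big),
$$
where $\Delta_i=|y_i^+-y_i^-|$. During the epoch, put
$$
\psi(z)=\Lambda^{-1/2}\phi(z),\qquad\ell(z)=|\psi(z)|\le1 .
$$
Each new sample receives the permanent value $\ell_i=\ell(z_i)$. The epoch ends as soon as its values $\ell_i$ sum to at least one.

Appendix A shows that $|\Lambda^{1/2}(\hat\theta-\theta)|\le\rho$. The resulting intervals have total width at most a logarithmic factor times the total label width, plus statistical error. The next step reduces this factor to $1+1/H$.

### 4.3 Post-hoc Correction of the Pilot Estimator

The correction uses two geometric facts.

**Lemma 4.1.** *For $\tau\in(0,1]$ there are at most $C\tau^{-d/\bar\nu}$ functions $b_w$ on $(0,1)^d$, each with supremum zero, with the following property. If $\|g\|_{\bar\nu}\le B/d$ and $\alpha_w=\inf(g-Bb_w)$, then $|\alpha_w|\le B$ and*
$$
g\le\max_w(\alpha_w+Bb_w)+5\tau B .
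$$

The proof is in Appendix A.

**Lemma 4.2** (Yomdin–Gromov; Gromov, 1987; see Binyamini & Novikov, 2019, §1.1.1). *Let $X\subset[0,1]^n$ be a semialgebraic set of dimension at most $d$, described by polynomials whose degrees sum to at most $b$. Then $X$ is covered by the images of at most $C(n,d,b)$ semialgebraic $C^2$ maps $(0,1)^d\to X$ whose partial derivatives of order at most two are bounded by $2$.*

At the start of an epoch, split the cell into shells $Z_j=\{z:2^{-j-1}<\ell(z)\le2^{-j}\}$. Apply Lemma 4.2 to the graph of $(\mathbf 1+2^j\psi)/2$ over $Z_j$. This covers $Z_j$ by at most $C$ *charts* $\chi:(0,1)^d\to Z_j$ such that $\chi$ and $2^j\psi\circ\chi$ have derivatives of order at most two bounded by $C$. The constants do not depend on $\Lambda$. For each $z$, fix by semialgebraic selection a chart and a point $u(z)$ with $\chi(u(z))=z$.

Set $\tau=c/(H\iota)$. For a chart on shell $j$, put
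$$
B=C(2^{-j}\rho+\zeta)\ge\zeta,\qquad n_B=\lceil20\iota/(\tau B)^2\rceil .
$$
The chart keeps a table of numbers $\hat\alpha_w$, initially all equal to $B$. The upper bound is
$$
U(z)=\min\Big\{1,\ \hat\theta^\top\phi(z)+\max_w\big[\hat\alpha_w+Bb_w(u(z))\big]+5\tau B\Big\}. \tag{7}
$$

A sample at $z$ is assigned to one maximizing entry $w$, which records
$$
Y=y^+-\hat\theta^\top\phi(z)-Bb_w(u(z)).
$$
Once an entry has collected a batch of $n_B$ records with mean $\bar Y$, it sets $\hat\alpha_w\leftarrow\min\{\hat\alpha_w,\bar Y+\tau B\}$ and starts a new batch.

We obtain $-L$ in the same way, using separate tables, the pilot $-\hat\theta$ and the labels $-y^-$. All tables are discarded when the epoch ends.

## 5 The Second-Order Barrier

In the hard MDP, the learner repeatedly guesses a hidden point of a grid with about $H^{d/2}$ points. Only an exact guess earns a bonus. Nevertheless, the optimal Q-value of a guess is a quadratic polynomial in that guess.

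### 5.1 Claim Systems

Fix an integer $q\ge2$, and let
$$
G=\{0,\dots,q-1\}^d,\qquad\beta=\frac1{5dq^2},\qquad\lambda=\frac\beta4 .
$$
Let $\Omega$ be a finite set of *secrets*, with a map $p:\Omega\to G$. Let $\mathcal E$ be an indexed family of subsets of $\Omega$, called *claims*.

Starting from $\mathcal E$, we build further families of subsets in layers of two kinds.

- In a *union layer*, each set is a union of at most $q$ sets of the preceding layer.
- In a *vote layer*, each set $S$ comes with a random set $S'$ of the preceding layer. We require $\mathbb P(\omega\in S')=1$ for $\omega\in S$, and $\mathbb P(\omega\in S')\le\lambda$ for $\omega\notin S$.

We call $(\Omega,p,\mathcal E)$ an *$(N,\mu)$-claim system* if the following hold, with at most $N$ sets in every layer.

1. We have $2dq^2|\mathcal E|\le N$. For uniform $\omega$, we have $\mathbb P(\omega\in E,\ p(\omega)=g)\le\mu$ for all $E\in\mathcal E$ and $g\in G$.
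2. There is a sequence of at most $3d$ layers, exactly one of them a vote layer, whose top layer contains all the sets $E\cap\{p_i=y\}$.
3. The set $\Omega$ is a claim, or is obtained from the claims by at most $3d$ union layers.

Condition 2 lets the process replace a claim and an assertion about one coordinate by a single new claim. The state therefore does not grow from round to round.

**Lemma 5.1.** *For $d\ge3$ and every prime $q\ge C$, there are claim systems with*

*(i) $N\le Cq^{2d+4}$ and $\mu=q^{-3d}$;*

*(ii) $N\le Cq^{4m+2}$ and $\mu=q^{-d}$, in which $\Omega$ is itself a claim.*

The constructions are in Appendix B.

### 5.2 The Decision Process

Fix a claim system and a secret $\omega$, and assume $A\ge2dq$. Given $v_0\in(0,1/2]$, define
$$
v_{t+1}=\frac{v_t}{(1+\beta)(1-\lambda)},\qquad T=\Big\lceil\frac4\beta\log\frac1{\mu\beta}\Big\rceil .
$$
Since $(1+\beta)(1-\lambda)\ge1+\beta/2$,
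$$
\sum_tv_t\le\frac{3v_0}\beta,\qquad\sum_tv_t^2\le\frac{3v_0^2}\beta,\qquad v_T\le\mu\beta v_0. \tag{8}
$$

To *stop* means to enter an absorbing state with zero rewards. Every action not described below stops, and every reward not described is zero. Write $1_E=\mathbf 1\{\omega\in E\}$.

An episode starts at the set $\Omega$. The learner descends the union layers of condition 3, choosing one constituent set per step, until it reaches a claim. Rounds $t=0,\dots,T-1$ follow. With $v'=(1-\lambda)v_{t+1}$, a round that starts at the claim $E$ has five phases.

1. **Guess.** In $d$ steps the learner picks $g_1,\dots,g_d\in\{0,\dots,q-1\}$. The state records $E$ and the coordinates picked so far.

2. **Bonus.** At $(E,g)$, one action continues and pays a $\pm1$ reward with mean $\beta v'1_E\mathbf 1\{g=p(\omega)\}$.

3. **Objection.** At $(E,g)$ the learner picks $l\in\{1,\dots,d\}$ and an integer $j$ with $0<|j|<q$. This asserts that the guess was off by $j$ in coordinate $l$. A coordinate $i$ is drawn uniformly, and the next state is $(E,i,J_i)$, where $J_i$ is the function
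$$J_i(y)=(g_i-y)^2+\mathbf 1\{i=l\}\big((g_i-y-j)^2-1\big).$$

4. **Opening.** The learner picks $y\in\{0,\dots,q-1\}$. The episode stops with probability $d\beta J_i(y)$. Otherwise the next state is the set $E\cap\{p_i=y\}$.

5. **Verification.** The process descends the layers of condition 2. At a union, the learner chooses a constituent. At a vote, it either stops, or receives reward $-\lambda v_{t+1}$ and moves to the random set $S'$. The claim reached at the bottom starts the next round.

After the last round, one action at the current claim $E$ pays a $\pm1$ reward with mean $v_T1_E$ and stops. The episode uses at most $3d+(4d+3)T+1$ steps, and no transition depends on $\omega$.

Phase 4 is well defined because $0\le J_i(y)\le5q^2$. For the lower bound, note that either $(g_i-y)^2\ge1$, or $y=g_i$ and $j^2\ge1$.

**Lemma 5.2.** *The optimal value of a claim $E$ at the start of round $t$ is $v_t1_E$. For a fixed action and fixed values of the other state components, every optimal Q-value is a polynomial of degree at most two in $g/q$, with coefficients bounded by $Cv_0$.*

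*Proof.* We use backward induction, starting from the final step. Unions preserve values of the form $v1_S$. At a vote, continuing is worth $v_{t+1}(\mathbb P(\omega\in S')-\lambda)$. This equals $v'$ if $\omega\in S$ and is nonpositive otherwise. Hence the set $E\cap\{p_i=y\}$ has value $v'1_E\mathbf 1\{p_i(\omega)=y\}$, and an opening state has value $v'1_E\big(1-d\beta J_i(p_i(\omega))\big)$.

Put $u=g-p(\omega)\in\mathbb Z^d$. Averaging over $i$, the objection $(l,j)$ has Q-value
$$
v'1_E\big(1+\beta-\beta|u|^2-\beta(u_l-j)^2\big)\ge0 .
$$
The minimum of $(u_l-j)^2$ over the allowed pairs is $\mathbf 1\{u=0\}$. So the objection state has value
$$
v'1_E\big(1+\beta-\beta|u|^2-\beta\mathbf 1\{u=0\}\big).
$$
The bonus cancels the indicator exactly, and the bonus action has Q-value $v'1_E(1+\beta-\beta|u|^2)$.

It follows that picking $g_i$ has Q-value $v'1_E(1+\beta-\beta\sum_{i'\le i}u_{i'}^2)$. The round therefore starts with value $(1+\beta)v'1_E=v_t1_E$. The coefficient bound follows from $\beta q^2\le1$. At states that do not record the guess vector, the polynomial is a constant. ∎

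The value of the objection state has a narrow dip, but it is a maximum of smooth Q-values, so it is compatible with (1).

### 5.3 The Lower Bound

**Proposition 5.1.** *Suppose an $(N,\mu)$-claim system exists with $\mu\le1/16$. If $A\ge2dq$, $H\ge3d+(4d+3)T+1$ and $\epsilon\le cN^{-\nu/d}$, then*
$$
K^*(\epsilon)\ge\frac{c\,\epsilon^{-2-d/\nu}}{N\mu\beta}.
$$

*Proof.* Set $v_0=3\epsilon$. Take $M=\lfloor c'\epsilon^{-d/\nu}/N\rfloor\ge1$ disjoint copies of the process, with independent uniform secrets, where $c'$ is a small constant. Each episode starts in a uniformly random copy. By Lemma 5.2, the optimal value is $v_0$.

*Smoothness.* At each step, a state consists of a discrete label and possibly a partial guess $g$, padded with zeros. Each copy has at most $N$ labels. In particular, it has at most $2dq^2|\mathcal E|$ opening states.

Give each label its own subcube of $[0,1]^d$, of side $1/\lceil(MN)^{1/d}\rceil$. Place the state at local coordinates $\frac14\mathbf 1+g/(2q)$, taking $g=0$ when no guess vector is recorded. Place the absorbing state at the origin.

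On each subcube, multiply the polynomial of Lemma 5.2 by a fixed smooth cutoff that equals one on $[\frac14,\frac34]^d$ and has support in the interior. The resulting function $f_h(\cdot,a)$ satisfies
$$
\|f_h(\cdot,a)\|_\nu\le Cv_0(MN)^{\nu/d}\le1 .
$$
At every unused state, let action $a$ pay $f_h(s,a)$ and stop. These states are unreachable, and $Q_h^*=f_h$ on the whole cube. Thus (1) holds.

*Information.* Fix one copy and the secrets of all the others. Let $\mathbb P_\omega$ be the law of $K$ episodes when this copy has secret $\omega$. Let $\mathbb P_0$ be the law when its bonus and final rewards have mean zero.

The Kullback–Leibler divergence of a fair sign from a sign with mean $b\in[0,\frac12]$ is at most $b^2$. A given bonus state has nonzero mean for at most a $\mu$ fraction of secrets. The chain rule and (8) give
$$
\frac1{|\Omega|}\sum_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le\frac KM\Big(\mu\beta^2\sum_tv_t^2+v_T^2\Big)\le\frac{4K\mu\beta v_0^2}M .
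$$
Suppose $K\le M/(288\mu\beta v_0^2)$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/12$.

*Value.* Let $e_t(\pi,\omega)\in[0,1]$ be the probability that $\pi$, started in this copy, reaches in round $t$ a bonus state with $\omega\in E$ and $g=p(\omega)$. Transitions do not depend on $\omega$, so for each fixed $\pi$ the average of $e_t(\pi,\omega)$ over $\omega$ is at most $\mu$. Hence the average of $\mathbb E_\omega e_t(\hat\pi,\omega)$ is at most $\mu+1/12$.

Only the bonuses and the final reward can have positive mean. The average value of $\hat\pi$ in this copy is therefore at most
$$
\beta\sum_tv_t\Big(\mu+\frac1{12}\Big)+v_T\le v_0\Big(4\mu+\frac14\Big)\le\frac{v_0}2 .
$$
This holds for every copy, so the average suboptimality is at least $v_0/2>\epsilon$. ∎

*Proof of Theorem 3.1(b) and (c).* Choose a prime $q$ between $c\sqrt{H/\log H}$ and twice that number, with $c$ small. Both systems of Lemma 5.1 have $T\le Cq^2\log q$, so the conditions on $H$, $A$ and $\mu$ hold.

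System (i) has $N\le CH^{d+2}$ and $1/(N\mu\beta)\ge cq^{d-2}$, which gives (b). System (ii) has $N\le CH^{2m+1}$ and $1/(N\mu\beta)\ge cq^{d-4m}$, which gives (c). ∎

## 6 Conclusion

When only the optimal Q-function is smooth, a long horizon has a polynomial cost. In the regime of Theorem 3.1(b), with $\lceil\sqrt H\rceil$ actions, the degree of that polynomial is $d/\min(\nu,2)$ up to an absolute constant.

We have not determined that constant. The barrier as proved needs a growing number of actions, and it uses compactly supported functions, so it does not cover the Gaussian kernel. Algorithm 1 establishes a statistical bound, and we make no claim about its computational cost.

## References

Akian, M., Gaubert, S., and Lakhoua, A. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM J. Control Optim.*, 2008.

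Binyamini, G. and Novikov, D. Complex cellular structures. *Annals of Mathematics*, 2019. arXiv:1802.07577.

Feng, Y., Li, L., and Liu, Q. A kernel loss for solving the Bellman equation. *NeurIPS*, 2019.

Feng, Y., Ren, T., Tang, Z., and Liu, Q. Accountable off-policy evaluation with kernel Bellman statistics. *ICML*, 2020.

Feng, Y., Tang, Z., Zhang, N., and Liu, Q. Non-asymptotic confidence intervals of off-policy evaluation: primal and dual bounds. *ICLR*, 2021.

Fleming, W. H. and McEneaney, W. M. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM J. Control Optim.*, 2000.

Gaubert, S., McEneaney, W., and Qu, Z. Curse of dimensionality reduction in max-plus based approximation methods. *CDC*, 2011.

Goldwasser, S., Kalai, Y. T., and Rothblum, G. N. Delegating computation: interactive proofs for muggles. *STOC*, 2008.

Gromov, M. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146, 1987.

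He, J., Zhou, D., Zhang, T., and Gu, Q. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.

Hu, H. and Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. Is Q-learning provably efficient? *NeurIPS*, 2018.

Maran, D., Metelli, A. M., Papini, M., and Restelli, M. Local linearity: the key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*, 2024.

Rigollet, P. and Zeevi, A. Nonparametric bandits with covariates. *COLT*, 2010.

Sinclair, S. R., Banerjee, S., and Yu, C. L. Adaptive discretization for episodic reinforcement learning in metric spaces. *POMACS*, 2019.

Song, Z. and Sun, W. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475, 2019.

Strehl, A. L., Li, L., Wiewiora, E., Langford, J., and Littman, M. L. PAC model-free reinforcement learning. *ICML*, 2006.

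Vakili, S. Open problem: order optimal regret bounds for kernel-based reinforcement learning. *COLT*, 2024.

Wang, Y., Wang, R., and Kakade, S. M. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.

Weisz, G., Amortila, P., and Szepesvári, C. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

Wendland, H. *Scattered Data Approximation*. Cambridge University Press, 2005.

Yang, Z., Jin, C., Wang, Z., Wang, M., and Jordan, M. I. Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*, 2020.

---

# Appendix

## A Proof of the Confidence Bounds

### A.1 Proof of Lemma 4.1

By scaling, assume $B=1$. Put $\sigma=\tau^{1/\bar\nu}$ and $\kappa=\tau/\sigma^2\ge1$. Let $w$ range over a $\sigma$-net of $[-1,2]^d$ of size at most $C\sigma^{-d}$. Let $b_w(u)$ be $-2\kappa|u-w|^2$, shifted to have supremum zero. Then $|\alpha_w|\le1$.

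Fix $u_0$. Let $v=\nabla g(u_0)$ if $\bar\nu>1$, and $v=0$ otherwise, so that $|v|\le1$. Since $t^{\bar\nu}\le\tau+\kappa t^2$ for all $t\ge0$,
$$
g(u)-g(u_0)\ge v^\top(u-u_0)-\kappa|u-u_0|^2-\tau .
$$
Choose $w$ within $\sigma$ of $u_0+v/(4\kappa)$. Then
$$
\begin{aligned}
b_w(u)-b_w(u_0)&\le v^\top(u-u_0)+4\kappa\sigma|u-u_0|-2\kappa|u-u_0|^2\\
&\le v^\top(u-u_0)-\kappa|u-u_0|^2+4\tau .
\end{aligned}
$$
Subtracting and taking the infimum over $u$ gives $\alpha_w\ge g(u_0)-b_w(u_0)-5\tau$. ∎

### A.2 Proof of Proposition 4.1

**Epochs and shells.** Fix an estimator. Its matrices $\Lambda$ increase, so $\ell_i\ge|\phi(z_i)|/\|\Lambda\|^{1/2}$ for every later $\Lambda$. Hence $\|\Lambda\|\le1+K\|\Lambda\|^{1/2}$, which gives $\|\Lambda\|\le(K+1)^2$.

A completed epoch multiplies $\det\Lambda$ by
$$
\det\Big(I+\sum_i\frac{\psi(z_i)\psi(z_i)^\top}{\ell_i}\Big)\ge1+\sum_i\ell_i\ge2 .
$$
There are therefore at most $C\iota$ epochs. Each contributes at most two to $\sum_i\ell_i$, so over the whole run
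$$
\sum_i\ell_i\le C\iota. \tag{9}
$$
Also $\ell(z)\ge D^{-1/2}/(K+1)$, so each epoch has at most $C\iota$ nonempty shells.

**The good event.** Apply (2) to two kinds of groups:

- each epoch, with $t=\zeta$, weighted by each coordinate of $\psi(z_i)/\ell_i$;
- each batch, with $t=\tau B/2$ and unit weights.

Membership in these groups depends only on earlier episodes and the current state-action pair. At most $D+2$ groups start at each pair $(h,k)$. A union bound shows that all these inequalities hold with probability at least $1-\delta$.

On this event, every epoch with $n$ samples and every initial segment of a batch satisfy
$$
\Big|\sum_{\text{epoch}}\frac{\psi(z_i)}{\ell_i}\xi_i\Big|\le C\Big(n\zeta+\frac\iota\zeta\Big),\qquad
\Big|\sum_{\text{batch segment}}\xi_i\Big|\le\tau Bn_B. \tag{10}
$$

**Validity.** We use induction over episodes. If the bounds were valid in all earlier episodes, then every earlier sample has
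$$
y_i^-\le y_i:=f(z_i)+\xi_i\le y_i^+ .
$$
By (6),
$$
\Lambda(\hat\theta-\theta)=-\theta+\sum_i\frac{\phi(z_i)}{\ell_i}\big((y_i^+-y_i)+e(z_i)+\xi_i\big).
$$
The norm $|\Lambda^{-1/2}\,\cdot\,|$ decreases from one epoch to the next. In this norm, each vector $\phi(z_i)/\ell_i$ has length at most one, and each epoch's noise term is bounded by (10). Summing over at most $C\iota$ epochs gives $|\Lambda^{1/2}(\hat\theta-\theta)|\le\rho$.

On a chart $\chi$ of shell $j$, the pilot's residual is
$$
g=(f-\hat\theta^\top\phi)\circ\chi=\big(\Lambda^{1/2}(\theta-\hat\theta)\big)^\top(\psi\circ\chi)+e\circ\chi .
$$
The chart bounds, the chain rule and (6) give $\|g\|_{\bar\nu}\le C(2^{-j}\rho+\zeta)$. This is at most $B/d$ when the constant in $B$ is large enough.

Let $\alpha_w$ be as in Lemma 4.1. Every record of entry $w$ satisfies
$$
Y_i\ge g(u(z_i))-Bb_w(u(z_i))+\xi_i\ge\alpha_w+\xi_i. \tag{11}
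$$
By (10), each complete batch has $\bar Y+\tau B\ge\alpha_w$. The initial value is $B\ge\alpha_w$, so $\hat\alpha_w\ge\alpha_w$ at all times. Lemma 4.1 and $f\le1$ now give $U\ge f$. The same argument gives $L\le f$, which completes the induction.

**Excess over the labels.** By (7), a sample assigned to $w$ has
$$
U(z_i)-y_i^+\le\hat\alpha_w-Y_i+5\tau B .
$$
Over a complete batch, the update rule gives
$$
\sum_i(\hat\alpha_w-Y_i)\le n_B\big(\hat\alpha_w^{\rm old}-\hat\alpha_w^{\rm new}+\tau B\big).
$$
An entry decreases by at most $2B$ in total. Over its one incomplete batch, (10) and (11) bound the same sum by $2Bn_B+\tau Bn_B\le3Bn_B$. Each entry therefore contributes at most $5Bn_B$, plus $6\tau B$ per sample.

If $B\le1/\tau$, then $Bn_B\le C\iota/(\tau^2\zeta)$. If $B>1/\tau$, we instead use $U(z_i)-y_i^+\le3\le6\tau B$ for each sample. An estimator has at most $C\iota^2\tau^{-d/\bar\nu}$ entries over the whole run. Writing $B_i$ for the value of $B$ used by sample $i$, we obtain
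$$
\sum_i\big(U(z_i)-y_i^+\big)\le6\tau\sum_iB_i+\frac{C\iota^3}{\tau^{2+d/\bar\nu}\zeta}.
$$

On shell $j$ we have $2^{-j}\le2\ell_i$. The radii $\rho$ increase over time, so (9) gives
$$
\sum_iB_i\le C\iota\Big(\sum_i(\Delta_i+\zeta)+\frac{\iota^2}\zeta\Big).
$$
With the constant in $\tau=c/(H\iota)$ small enough,
$$
\sum_i\big(U(z_i)-y_i^+\big)\le\frac1{2H}\sum_i(\Delta_i+\zeta)+\frac{CH^{d/\bar\nu+2}\,\iota^{d/\bar\nu+5}}\zeta. \tag{12}
$$
Summing over the at most $CA\zeta^{-d/\nu}$ estimators of step $h$ proves (3) for $U$. The bound for $L$ is symmetric. ∎

## B Constructions for the Lower Bounds

### B.1 Proof of Lemma 5.1(i)

Let $\mathbb K$ be the field with $q^d$ elements, identified with $\mathbb F_q^d$ through a basis. Take $\Omega=\mathbb K^3$, and let $p(\omega)\in G$ list the coordinates of the first component of $\omega$.

Choose $n_0=1+1/\lambda=1+20dq^2$ distinct elements $t\in\mathbb K$. This is possible because $d\ge3$ and $q$ is large. Put $e_t=(1,t,t^2)$. Any three of these vectors are linearly independent over $\mathbb K$.

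The claims are the cosets of the lines $\mathbb Ke_t$, so $|\mathcal E|=n_0q^{2d}$. Each claim contains exactly one point with a given first component. Condition 1 therefore holds with $\mu=q^{-3d}$ and $N=dn_0^2q^{2d}\le Cq^{2d+4}$.

If $E$ has direction $e_t$, then $S=E\cap\{p_i=y\}$ is a coset of
$$
Z_{t,i}=\{ze_t:z\in\mathbb K,\ z_i=0\},
$$
which is an $\mathbb F_q$-subspace of dimension $d-1$. For every $(t,i)$ and every $t'\ne t$, choose a chain of $\mathbb F_q$-subspaces from $\mathbb Ke_{t'}$ to $Z_{t,i}+\mathbb Ke_{t'}$ that adds one dimension at a time. The cosets of these subspaces form $d-1$ union layers, each with at most $N$ sets.

For the vote layer, take $S'=S+\mathbb Ke_{t'}$ with $t'\ne t$ uniform. This set always contains $S$. For distinct $t,t',t''$, linear independence gives
$$
(Z_{t,i}+\mathbb Ke_{t'})\cap(Z_{t,i}+\mathbb Ke_{t''})=Z_{t,i}.
$$
So a point outside $S$ lies in at most one of the $1/\lambda$ possible sets $S'$. This proves condition 2.

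A chain of subspaces from one line $\mathbb Ke_t$ to $\Omega$ proves condition 3 with $2d$ layers. ∎

### B.2 Proof of Lemma 5.1(ii)

Take $\Omega=G$ and $p(\omega)=\omega$, so that $\mu=q^{-d}$. Choose a prime $q'\in[m/\lambda,2m/\lambda]$. For large $q$ we have $2q^2\le q'\le q^3$, and also $q'>m$.

Pick distinct points $e_0,\dots,e_d\in\{0,1\}^m$. Let $F_\omega$ be the multilinear polynomial over $\mathbb F_{q'}$ that equals $\omega_i$ at $e_i$ for $i\ge1$ and vanishes at all other Boolean points. The claims are the sets
$$
\{\omega:F_\omega(w)=y\},\qquad w\in\mathbb F_{q'}^m,\quad y\in\mathbb F_{q'} .
$$
The claim with $(w,y)=(e_0,0)$ is $\Omega$, which gives condition 3. Condition 1 holds with $N=d(q')^{2m+1}\le Cq^{4m+2}$.

The first layer is the vote layer. For each $w$, $i$ and $y_0,\dots,y_m$, put $w_t=(1-t)w+te_i$ and
$$
S=\{\omega:F_\omega(w_t)=y_t\text{ for }t=0,\dots,m\}.
$$
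Let $P$ be the polynomial of degree at most $m$ with $P(t)=y_t$ for $t=0,\dots,m$. Draw $t\in\mathbb F_{q'}$ uniformly, and let $S'$ be the claim $\{F_\omega(w_t)=P(t)\}$.

The polynomial $t\mapsto F_\omega(w_t)$ has degree at most $m$. It equals $P$ if $\omega\in S$. Otherwise it agrees with $P$ with probability at most $m/q'\le\lambda$.

Now forget the three base-$q$ digits of each of $y_2,\dots,y_m$, one digit at a time. This gives $3(m-1)$ union layers, each with at most $N$ sets. The top layer consists of the sets $\{F_\omega(w)=y_0,\ \omega_i=y_1\}$. There are $3m-2\le3d$ layers in all, which proves condition 2. ∎

### B.3 Proof of Theorem 3.1(d)

We repeat the standard contextual-bandit construction (Rigollet & Zeevi, 2010) at every step. Put $v=4\epsilon/H$, and take $M=\lfloor cv^{-d/\nu}\rfloor\ge1$ disjoint subcubes of side $1/\lceil M^{1/d}\rceil$. At each step, the state is uniform over their centers, independently of the past.

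Each step and subcube has an independent uniform sign $\sigma$. Rewards are $\pm1$, with mean $v\sigma$ for the first action and $-v\sigma$ for the others. Extend these means to the cube with the cutoff of Section 5.3. Then $Q_h^*$ is the mean reward plus $(H-h)v$, so its norm is at most $4\epsilon+CvM^{\nu/d}\le1$.

Flipping one sign changes the law of $K$ episodes by a divergence of at most $Cv^2K/M$. If $K\le cM/v^2$, the total variation distance is at most $1/2$. On average, the output policy then picks a wrong action at each step and center with probability at least $1/4$. Its expected suboptimality is at least $H\cdot2v/4=2\epsilon$. ∎

## C Accountable Exploration for Average Reward ($\gamma=1$)

Consider a time-homogeneous MDP on $[0,1]^d$ with rewards in $[-1,1]$. Assume that the optimal average reward $\eta^*$ and some function $Q^*$ satisfy
$$
Q^*(x)+\eta^*=\mathbb E\big[r+\max_aQ^*(s',a)\mid x\big],\qquad\|Q^*(\cdot,a)\|_\nu\le1\ \text{ for all }a .
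$$
Let $n^*(\epsilon)$ be the least $n\ge1$ for which some algorithm guarantees $\mathbb E[\frac1n\sum_{t\le n}r_t]\ge\eta^*-\epsilon$ in every such MDP, from every initial state.

**Theorem C.1.** *Let $d\ge3$, $\nu\ge2$, $\epsilon\le c$ and $A=\lceil\epsilon^{-1/2}\rceil$. Then*
$$
c\,\epsilon^{-2-\frac{d/2}{1+(2m+1)\nu/d}}\le n^*(\epsilon)\le C\epsilon^{-d/2-7}.
$$
*In particular, both exponents of $1/\epsilon$ are $d/2\pm O(\nu\log d)$.*

*Proof of the upper bound.* Split time into $K$ blocks of length $H$. Put $\zeta=1/(H+1)$ and
$$
Q_h=\zeta\big(Q^*+(H+1-h)\eta^*\big),\qquad h=1,\dots,H+1 .
$$
These functions are bounded by one and satisfy the episodic Bellman equation with rewards $\zeta r$. Moreover $|Q_{H+1}|\le\zeta$. Run Algorithm 1 on these rewards, with $U_{H+1}=\zeta$ and $L_{H+1}=-\zeta$.

Property (6) holds with the whole cube as a single cell. By (12), inequality (3) then holds with
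$$
\Gamma=K\zeta+CAH^{d/2+3}\iota^{d/2+5}/\zeta .
$$
Now $W_{H+1}=2K\zeta\le2\Gamma$, so (4) gives $W_h\le C\Gamma$. Telescoping as in (5) yields
$$
\zeta\Big(KH\eta^*-\sum_tr_t\Big)\le C\Gamma .
$$
Take $\delta=1/H$, $H=\lceil C/\epsilon\rceil$ and $K=\lceil A(H\log H)^{d/2+5}\rceil$. The expected regret per step is at most $\epsilon$, and $n=KH\le C\epsilon^{-d/2-7}$. ∎

*Proof of the lower bound.* Use one copy of the process of Section 5.2 with system (ii), and repeat its round forever. A round has $R\le4d+3$ steps. Include the position within the round in the state label, so that there are at most $RN$ labels.

Define $\gamma_0$ by $\gamma_0^R(1+\beta)(1-\lambda)=1$. Then $c\beta\le1-\gamma_0\le C\beta$. Fix $v>0$ and use it in place of $v_{t+1}$. Multiply each mean reward by $\gamma_0^j$, where $j$ is the number of steps left until the next round begins.

Run the computation of Lemma 5.2 with discount $\gamma_0$. Each Q-value is multiplied by the corresponding $\gamma_0^j$, and a claim $E$ again has value $v1_E$. This gives a solution $Q$ of the discounted Bellman equation. Embedded as in Section 5.3, it has norm at most one when $v\le cN^{-\nu/d}$.

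Now let the process restart at the claim $\Omega$ with probability $1-\gamma_0$ after every step, including from the absorbing state. The same $Q$ solves the average-reward equation, with $\eta^*=(1-\gamma_0)v$.

Set $v=3\epsilon/(1-\gamma_0)$, so that $\eta^*=3\epsilon$. The norm condition holds for a prime
$$
q\asymp\epsilon^{-1/(2+(4m+2)\nu/d)},
$$
and $2dq\le A$ for small $\epsilon$. At reachable states, the only rewards with positive mean are the bonuses, whose means are at most $C_1\epsilon$ for a constant $C_1$.

Compare with the process whose bonuses have mean zero. Over $n$ steps, the average divergence is at most $n\mu C_1^2\epsilon^2$. As in Section 5.3, the expected reward at each step, averaged over secrets, is at most
$$
C_1\epsilon\big(\mu+C_1\epsilon\sqrt{n\mu/2}\big).
$$
This is at most $\epsilon$ when $\epsilon$ is small and $n\le c/(\mu\epsilon^2)=cq^d\epsilon^{-2}$. Since $\eta^*=3\epsilon$, the lower bound follows. ∎

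## D Discussion on Reproducing Kernel Hilbert Space

**Corollary D.1.** *Let $\nu\ge d\ge3$. Replace (1) by the assumption that every $Q_h^*(\cdot,a)$ lies in the unit ball of the RKHS of the Matérn kernel with smoothness $\nu$ and unit scale. Put $\nu_1=\lceil\nu+d/2\rceil$. If $H\ge C$, $A=\lceil\sqrt H\rceil$ and $\epsilon=cH^{-(2m+1)\nu_1/d}$, then*
$$
cH^{d/2}\le\epsilon^2K^*(\epsilon)\le CH^{d/2+6m+7}.
$$

*Proof.* This RKHS is norm-equivalent to the Sobolev space of order $\nu+d/2$ on the cube (Wendland, 2005, Chapter 10). Sobolev embedding gives
$$
c\|f\|_{\nu-1}\le\|f\|_{\rm RKHS}\le C\|f\|_{\nu_1}.
$$

For the upper bound, divide the rewards by a constant and apply Theorem 3.1(a) with smoothness $\nu-1\ge2$. Since $\nu_1/(\nu-1)\le3$, we have $\epsilon^{-d/(\nu-1)}\le CH^{6m+3}$. The factor $A$ and the logarithms together cost at most $CH$.

For the lower bound, use the construction for Theorem 3.1(c) with smoothness $\nu_1$. Decrease the constant $c'$ in Section 5.3 so that the RKHS norms are at most one. Since $\epsilon^{-d/\nu_1}\ge H^{2m+1}$,
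$$
\epsilon^2K^*(\epsilon)\ge c\,(H/\log H)^{d/2-2m}H^{2m+1}\ge cH^{d/2}. \qquad∎
$$
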